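\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\ncost}{\mathsf{ncost}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\Capp}{\mathsf{cap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\hyb}{\textsc{Hybrid $k$-Clustering}}
\newcommand{\kcen}{\textsc{$k$-Center}}
\newcommand{\kmed}{\textsc{$k$-Median}}
\newcommand{\coll}{\mathsf{NP}\subseteq\mathsf{coNP/poly}}

\title{Compressing Hybrid $k$-Clustering:\\ Polynomial Kernels at Radius Factor $\sqrt5/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \hyb{} one places $k$ balls of radius $r$ in $\R^d$ so as to minimize the total distance from $n$ given points to their union. The problem contains both \kmed{} and \kcen. We study how far an instance can be compressed when the dimension is unbounded.

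For every fixed $\varepsilon>0$, we give a deterministic polynomial-time algorithm that compresses an instance with a cost budget into a weighted instance with $k^{O(1)}$ bits and dimension $O(\log k)$. The hidden constants depend on $\varepsilon$. The algorithm loses a factor $1+\varepsilon$ in the cost and $\sqrt5/2+\varepsilon\approx1.118$ in the radius, and it uses no additional centers. Unless $\coll$, no compression of polynomial size has a radius factor below $3/(2\sqrt2)\approx1.061$, whatever it loses in the cost. Both results apply to Euclidean \kcen.

The algorithm also works when each point has a list of the centers that may serve it. The size is then polynomial in $k$ and the number of distinct lists. For this version we prove, under the same assumption, that $\sqrt5/2$ is the exact threshold for polynomial size.
\end{abstract}

\section{Introduction}

An operator who must place $k$ wireless access points for millions of users would rather not hand every user to a solver. It would be better to replace the users by a few weighted representatives, solve the small instance, and adjust the answer. This is harmless if the goal is a small average distance, because a few neglected users hardly matter. If the goal is to cover everybody, one neglected user can decide the outcome. Fomin, Golovach, Inamdar, Saurabh, and Zehavi~\cite{FGISZ} introduced an objective that combines the two goals. Write $x_+=\max\{x,0\}$, and let $|\cdot|$ denote the Euclidean norm of a vector.

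\begin{center}
\fbox{\parbox{0.93\textwidth}{\hyb\\
\textbf{Input.} A multiset $P$ of $n$ points in $\R^d$, an integer $k\ge1$, and a radius $r\ge0$.\\
\textbf{Task.} Find centers $C=(c_1,\dots,c_k)$ in $\R^d$ that minimize
\[\cost_r(P,C)=\sum_{p\in P}\bigl(\dist(p,C)-r\bigr)_+,\qquad \dist(p,C)=\min_i|p-c_i|.\]}}
\end{center}

We denote the minimum by $\opt_r(P)$. The case $r=0$ is \kmed, and deciding whether $\opt_r(P)=0$ is \kcen. In a weighted instance each term is multiplied by the weight of its point.

Users may also be compatible with only some of the access points. In the \emph{list version}, every point has a nonempty list $L(p)\subseteq\{1,\dots,k\}$, and the minimum defining $\dist(p,C)$ is over $i\in L(p)$. We write $\ell$ for the number of distinct lists. The original problem has $\ell=1$.

Fomin et al.\ gave a scheme that loses $1+\varepsilon$ in both the cost and the radius, in time exponential in $k$ and $d$. They asked whether the dependence on $d$ can be removed, possibly by dimension reduction, and whether the problem has coresets. Gadekar and Inamdar~\cite{GI} removed $d$ from the exponent by a different method, and gave a coreset whose size is exponential in the dimension. This leaves the following question, which is of interest already for \kcen: \emph{how accurately can a high-dimensional instance be represented by one of size polynomial in $k$?}

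\subsection{Our Results and Techniques}

An \emph{$(\alpha,\beta)$-kernel} is a deterministic polynomial-time algorithm that takes $(P,k,r)$ and a budget $U\ge0$, and outputs a weighted instance $(Q,k,r')$ and a budget $U'$ such that
\[
\opt_r(P)\le U\ \Longrightarrow\ \opt_{r'}(Q)\le U'\ \Longrightarrow\ \opt_{\beta r}(P)\le\alpha U .
\]
Its \emph{size} is the number of bits in its output. All input numbers are rational.

\begin{theorem}\label{thm:kernel}
For every fixed $0<\varepsilon<1/2$, \hyb{} has a $(1+\varepsilon,\sqrt5/2+\varepsilon)$-kernel of size $(2k)^{O(1)}$ whose points lie in dimension $O(\log 2k)$. The list version has such a kernel with $k\ell$ in place of $k$ in both bounds. A solution of the output within its budget can be converted in polynomial time into a solution of the input with the guaranteed cost and radius.
\end{theorem}

The exponent of the size is $2^{(1/\varepsilon)^{O(1)}}$. If $U=0$, the output is again a \kcen{} instance. Section~\ref{sec:kernel} also gives a version that needs no budget and has $(2k\ell\log n)^{O(1)}$ points.

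The factor $\sqrt5/2$ is below three known barriers. It is NP-hard to approximate Euclidean \kcen{} within $1.82$~\cite{FG}. A proper subset of the input cannot in general preserve the radius of \emph{every} solution within a factor below $\sqrt2$: for $P=\{e_1,\dots,e_n\}$, the center $-e_1$ is at distance $2$ from $e_1$ and $\sqrt2$ from the other points. Finally, a one-pass algorithm with small space cannot beat $(1+\sqrt2)/2\approx1.207$, even for $k=1$~\cite{AS}.

Although factors $(1+\varepsilon,1+\varepsilon)$ are achievable in FPT time, they are out of reach for polynomial kernels.

\begin{theorem}\label{thm:plain}
Let $\alpha\ge1$ and $1\le\beta<3/(2\sqrt2)$. Unless $\coll$, \hyb{} has no $(\alpha,\beta)$-kernel of size $(k+\log n)^{O(1)}$, even for $U=0$.
\end{theorem}

For the list version, the constant in Theorem~\ref{thm:kernel} is optimal.

\begin{theorem}\label{thm:list}
Let $\alpha\ge1$ and $1\le\beta<\sqrt5/2$. Unless $\coll$, the list version has no $(\alpha,\beta)$-kernel of size $(k+\ell+\log n)^{O(1)}$, even for $U=0$.
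\end{theorem}

Both lower bounds hold for arbitrary output encodings. Without lists we do not determine the threshold exactly. Theorems~\ref{thm:kernel} and~\ref{thm:plain} place it between $\sqrt{9/8}$ and $\sqrt{10/8}$.

Our algorithm partitions most of the input into \emph{shells}. The points of a shell are at distance about $R$ from a point $m$ and are spread over many directions. Nearly all of them are then at distance about $\sqrt{|m-c|^2+R^2}$ from any given center $c$, so the pair $(m,R)$ almost describes the shell. The difficulty lies in the exceptional points, from which $c$ happens to lean away. When the optimal cost is small, we cannot afford to miss them.

We therefore move the centers after the small instance has been solved. One would like to project $c$ onto the convex hull of the shell centers, and to make every shell orthogonal to that hull. This is circular: making shells orthogonal splits them, which creates new shell centers. We process the radii in decreasing order, and make each shell orthogonal only to the centers created up to its own stage. Each $c$ then chooses its own stage, at which the current radius $\lambda$ and its distance $\tau$ to the current hull satisfy $\lambda^2+\tau^2\le r^2$. It moves \emph{halfway} to that hull. The resulting loss in squared distance is bounded by
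\begin{equation}\label{eq:key}
\lambda\tau-\tfrac34\tau^2\le\tfrac14(\lambda^2+\tau^2),
\end{equation}
which is just $(\lambda/2-\tau)^2\ge0$. This gives the squared factor $5/4$.

The lower bounds exploit the same exceptional points. A center that is pulled in one of very many orthogonal directions uncovers one point of its shell, and this point pulls the next center. Thus few centers can transmit an index from a huge range. The gadget for Theorem~\ref{thm:list} is the equality case of~\eqref{eq:key}.

\subsection{Related Problems}

\paragraph{Coresets and dimension reduction.}
For \kmed{} there are coresets of size $\mathrm{poly}(k/\varepsilon)$~\cite{SW}, and a random projection to $O(\varepsilon^{-2}\log(k/\varepsilon))$ dimensions suffices~\cite{MMR}. For \kcen, a grid gives $k\cdot O(1/\varepsilon)^d$ points~\cite{AP}. The branching algorithm of B\u{a}doiu, Har-Peled, and Indyk~\cite{BHI} selects a number of points that is independent of $d$ but exponential in $k$. Jiang, Krauthgamer, and Sapir~\cite{JKS} obtain factor $O(\beta)$ by a random projection to $O(\beta^{-2}\log n+\log k)$ dimensions. Filtser et al.~\cite{Filtser} use constant-factor coresets to obtain fast algorithms. Coresets of polynomial size for \kcen{} are known in planar and minor-free metrics~\cite{BP}; see also~\cite{Kluk}. We know of no published Euclidean \kcen{} kernel of size polynomial in $k$ alone that beats the factor $2$ of Gonzalez's algorithm~\cite{Gon}.

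\paragraph{Lossy kernelization.}
Our definition is a bicriteria, budgeted relative of the notions of Fellows et al.~\cite{FKRS} and Lokshtanov et al.~\cite{LPRS}. Bandyapadhyay et al.~\cite{BFGPS} study lossy kernels for same-size clustering, parameterized by the cost.

\paragraph{Sources of our tools.}
The recursive removal of dense caps, leaving a well-spread remainder, is the decomposition idea of Andoni and Razenshteyn~\cite{AR}. Representing a residual by extra coordinates follows Sohler and Woodruff~\cite{SW}. The preprocessing is a deterministic variant of successive sampling~\cite{MP}, and the use of Kirszbraun's theorem follows~\cite{MMR}. The new ingredients are the staged orthogonalization, the rule for moving centers, and the two lower-bound constructions.

\section{A Bicriteria Kernel in Euclidean Spaces}\label{sec:kernel}

We treat the list version throughout and assume $n\ge2$. Let $\delta\le1/100$ be a sufficiently small constant times $\varepsilon$, with $1/\delta$ an integer. The constants in $O(\delta)$ are absolute. Put $\gamma=1-\delta^4/4$, and let $T$ be the least integer with $\gamma^T\le\delta$. The closed ball of radius $R$ around $m$ is $B(m,R)$.

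\subsection{Preprocessing}

We first divide the input into few groups whose radii can be charged to the optimum.

\begin{lemma}\label{lem:groups}
In polynomial time we can partition $P$ into $O(k\ell\log n)$ groups such that each group $G$ has a common list and lies in a ball $B(z_G,\Delta_G)$, and
\[E:=\tfrac18\sum_G|G|\,(\Delta_G-4r)_+\le\opt_r(P).\]
\end{lemma}

\begin{proof}
Treat the points of each list separately. While $j\ge1$ points remain, find the smallest ball that is centered at one of them and contains at least $j/(2k)$ of them. Remove its points as a group $G$, and let $\Delta_G$ be a rational between its radius and twice its radius. This gives $O(k\log n)$ groups per list.

Let $d_1\ge d_2\ge\cdots$ be the distances of the points with this list to an optimal solution. At least $j/2$ of the remaining points have distance at most $d_{\lceil j/2\rceil}$, and one center serves at least $j/(2k)$ of these. Hence $\Delta_G\le4d_{\lceil j/2\rceil}$. Number the points in reverse order of removal. Point $i$ is removed when $j\ge i$, so its group satisfies $(\Delta_G-4r)_+\le4(d_{\lceil i/2\rceil}-r)_+$. Now sum over $i$ and over the lists.
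\end{proof}

A \emph{piece} is a triple $(A,m,R)$, where $A\subseteq P\cap B(m,R)$ is nonempty and has a common list. The next lemma is our basic subroutine.

\begin{lemma}\label{lem:split}
Given a piece $(A,m,R)$ and a finite set $Z\subset\R^d$, we can in polynomial time partition $A$ into $2|Z|+O(k\delta^{-4}\log n)$ pieces of radius $\gamma R$ and a possibly empty set $S$ such that:
\begin{enumerate}
\item[(S1)] $\gamma R<|p-m|\le R$ for all $p\in S$;
\item[(S2)] $|\ip{p-m}{z-m}|\le\delta^2R\,|z-m|$ for all $p\in S$ and $z\in Z$;
\item[(S3)] for every unit vector $v$, at most $\delta^2|S|/k$ points $p\in S$ have $\ip{p-m}{v}>2\delta R$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $u\ne0$, let $\Capp(u)$ be the set of points $p\in B(m,R)$ with $\ip{p-m}{u}>\delta^2R|u|$. Expanding the square shows that these points are within distance $\sqrt{1-\delta^4}\,R\le(1-\delta^4/2)R$ of $m+\delta^2Ru/|u|$. So they lie in a ball of radius $\gamma R$, and there is enough slack to make its center rational.

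First remove the points in $B(m,\gamma R)$. Next remove the points in $\Capp(z-m)$ and in $\Capp(m-z)$, for each $z\in Z\setminus\{m\}$. Then, while some remaining point $p$ has a $\delta^4/k$ fraction or more of the remaining points in $\Capp(p-m)$, remove those points. This last step occurs $O(k\delta^{-4}\log n)$ times. Each nonempty removed set is a piece, and $S$ is the remainder. Properties (S1) and (S2) are immediate.

Suppose that (S3) fails, let $X$ be the set of offending points, and let $\mu$ be the mean of $p-m$ over $X$. Then $|\mu|>2\delta R$. For each $p\in X$, fewer than $\delta^4|S|/k\le\delta^2|X|$ points $p'\in X$ have $\ip{p'-m}{p-m}>\delta^2R^2$. Averaging over $p,p'\in X$ gives $|\mu|^2\le2\delta^2R^2$, a contradiction.
\end{proof}

We call this operation \emph{splitting with respect to $Z$}. The new pieces are \emph{children}, and $(S,m,R)$ is a \emph{shell} if $S\neq\emptyset$.

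\subsection{Main Algorithm}

The algorithm partitions $P$ into \emph{cells}. A cell is either a shell or a piece of negligible radius, which we call a \emph{crumb}. Put $R_t=4r\gamma^t$.

\paragraph{Phase 1. Radii above $4r$.}
Start with the pieces $(G,z_G,\Delta_G)$. While a piece coming from $G$ has radius greater than $\max\{4r,\delta\Delta_G\}$, split it with respect to $\emptyset$. Afterwards, declare every piece of radius greater than $4r$ a crumb. Raise the radius of all other pieces to $R_0=4r$, and let $\cA_0$ be the set of these pieces. Let $Z_{-1}$ be the set of centers of the cells created in this phase.

\paragraph{Phase 2. Stages $t=0,\dots,T$.}
Let $Z_t$ consist of $Z_{t-1}$ and the centers of the pieces in $\cA_t$. If $t<T$, split every piece in $\cA_t$ with respect to $Z_t$, and let $\cA_{t+1}$ be the set of all children. The pieces in $\cA_T$ are declared crumbs.

\medskip
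Let $h=O(k\delta^{-4}\log n)$ bound the number of sets produced by one split, apart from the term $2|Z|$. Phase 1 has depth at most $T$, so it creates $O(k\ell\log n)\cdot h^{T+1}$ pieces and cells. If $N_t$ pieces and cells have been created before the splits of stage $t$, then $|Z_t|\le N_t$ and $N_{t+1}\le N_t(2N_t+h+1)$. For fixed $\delta$, the number of cells is therefore $(2k\ell\log n)^{O(1)}$, and the running time is polynomial.

A crumb has radius at most $\delta\Delta_G$ or at most $4\delta r$. Hence
\begin{equation}\label{eq:crumbs}
\sum_{\text{crumbs }(A,m,R)}|A|\,(R-4\delta r)_+\le8\delta E .
\end{equation}

The \emph{nominal distance} from a cell $(A,m,R)$ to a point $c$ is
\[
\nu_A(c)=\sqrt{|m-c|^2+R^2}\ \text{ for a shell},\qquad \nu_A(c)=|m-c|\ \text{ for a crumb}.
\]
Let $\nu_A(C)$ be the minimum of $\nu_A(c_i)$ over the list of $A$. The \emph{nominal cost} is
\[\ncost_\rho(C)=\sum_A|A|\,(\nu_A(C)-\rho)_+ .\]

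\subsection{Analysis}

Let $(A,m,R)$ be a shell and let $c\in\R^d$. We have
\[|p-c|^2=|p-m|^2+|m-c|^2-2\ip{p-m}{c-m}\quad\text{and}\quad 4\delta R|m-c|\le2\delta\,\nu_A(c)^2 .\]
Apply (S1), and apply (S3) in the directions $\pm(c-m)$. Since $\gamma^2-2\delta\ge(1-2\delta)^2$, each of the two inequalities
\begin{equation}\label{eq:typical}
(1-2\delta)\,\nu_A(c)\le|p-c|,\qquad |p-c|\le(1+\delta)\,\nu_A(c)
\end{equation}
holds for all but a $\delta^2/k$ fraction of the points $p\in A$. Every $p\in A$ satisfies $|p-c|\le2\nu_A(c)$.

\begin{lemma}\label{lem:forward}
An optimal solution $C^*$ satisfies $\ncost_{(1+4\delta)r}(C^*)\le(1+12\delta)\,\opt_r(P)$.
\end{lemma}

\begin{proof}
In a shell $A$, all but a $\delta^2$ fraction of the points have $\dist(p,C^*)\ge(1-2\delta)\nu_A(C^*)$, by~\eqref{eq:typical}. Therefore
\[|A|\bigl(\nu_A(C^*)-(1+4\delta)r\bigr)_+\le\frac{\cost_r(A,C^*)}{(1-2\delta)(1-\delta^2)}\le(1+4\delta)\,\cost_r(A,C^*).\]
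For every point $p$ of a crumb,
\[(\nu_A(C^*)-(1+4\delta)r)_+\le(\dist(p,C^*)-r)_++(R-4\delta r)_+.\]
Sum these bounds, and use~\eqref{eq:crumbs} and $E\le\opt_r(P)$.
\end{proof}

The converse direction is the core of the proof. Put $\beta_0=\sqrt{5/4+6\delta}$.

\begin{lemma}[Moving a center]\label{lem:move}
Given $c\in\R^d$ and $r\le\sigma\le4r$, we can compute in polynomial time a point $c'$ with $|c'-c|\le\sigma/2$ such that:
\begin{enumerate}
\item[(a)] every cell $A$ satisfies $\nu_A(c')\le\beta_0\sigma+(1+\delta)(\nu_A(c)-\sigma)_+$;
\item[(b)] every shell $A$ with $\nu_A(c)\le\sigma$ is \emph{entirely} contained in $B(c',\beta_0\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $r=0$, take $c'=c$. Otherwise, call a point \emph{local} if it lies in $B(c,\sigma/\delta)$, and let $K_t$ be the convex hull of the local points of $Z_t$. Let $s$ be the least $t\in\{0,\dots,T\}$ such that $K_t\ne\emptyset$ and
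\[\dist(c,K_t)^2+R_t^2\le\sigma^2 .\]
If there is no such $t$, put $c'=c$. Then (a) is trivial, and we will see that (b) is vacuous.

If $s$ exists, let $x$ be the point of $K_s$ nearest to $c$, which is found by convex quadratic programming. Put
\[y=c-x,\qquad\tau=|y|,\qquad c'=x+y/2 .\]
We have $\tau^2+R_s^2\le\sigma^2$. The projection property and a direct expansion give
\begin{align}
\ip{z-x}{y}&\le0&&\text{for all }z\in K_s,\label{eq:proj}\\
|m-c'|^2&=|m-c|^2+\ip{m-x}{y}-\tfrac34\tau^2&&\text{for all }m\in\R^d.\label{eq:expand}
\end{align}

\emph{Proof of (a).} Let $(A,m,R)$ be a cell.

\emph{Case 1. Far cell: $|m-c|\ge\sigma/(2\delta)$.} Then $\nu_A(c')\le\nu_A(c)+\sigma/2\le(1+\delta)\nu_A(c)$, which implies (a).

\emph{Case 2. Near cell with $m\in Z_s$.} Then $m\in K_s$. By~\eqref{eq:proj} and~\eqref{eq:expand}, $\nu_A(c')\le\nu_A(c)$.

\emph{Case 3. Near cell with $m\notin Z_s$.} The cell was created at a stage $t>s$. Let $z\in Z_s$ be the center of its ancestor in $\cA_s$, and take any $p\in A$, so that $|p-z|\le R_s$. We claim that $|m-z|\le R_s+4\delta\sigma$. For a crumb this follows from $|p-m|\le R_T\le4\delta\sigma$. For a shell, (S2) applies to $z\in Z_t$ and gives
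\[|m-z|^2=\ip{m-z}{p-z}-\ip{m-z}{p-m}\le|m-z|\,(R_s+\delta^2R_t).\]
This proves the claim. In particular $|m-z|\le2\sigma$, so $z$ is local and $z\in K_s$. By~\eqref{eq:proj},
\[\ip{m-x}{y}\le\ip{m-z}{y}\le(R_s+4\delta\sigma)\tau .\]
Now~\eqref{eq:expand} and~\eqref{eq:key} give $\nu_A(c')^2\le\nu_A(c)^2+(\tfrac14+4\delta)\sigma^2$. The function $\nu\mapsto\sqrt{\nu^2+(\frac14+4\delta)\sigma^2}$ is increasing and $1$-Lipschitz, and it is at most $\beta_0\sigma$ at $\nu=\sigma$. This proves (a).

\emph{Proof of (b).} Let $(A,m,R)$ be a shell with $\nu_A(c)\le\sigma$. Then $R\le4r$, so the shell was created at some stage $t$ of Phase 2, and $R=R_t$. Its center lies in $K_t$, so
\[\dist(c,K_t)^2+R_t^2\le\nu_A(c)^2\le\sigma^2 .\]
Thus $s$ exists and $s\le t$.

Fix $p\in A$ and put $q=p-m$. Let $z$ be the center of the piece of $\cA_s$ that contains $p$. Then $|z-c|\le R_s+R_t+\sigma\le3\sigma$, so $z\in K_s$. Since $Z_s\subseteq Z_t$, property (S2) gives
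\[|\ip{q}{z'-m}|\le\delta^2\sigma(\sigma/\delta+\sigma)\le2\delta\sigma^2\]
for every local $z'\in Z_s$. By convexity this holds for all $z'\in K_s$, and in particular for $x$ and $z$. Using~\eqref{eq:expand} and then~\eqref{eq:proj},
\begin{align*}
|p-c'|^2&=|q|^2+|m-c'|^2+2\ip{q}{m-x}-\ip{q}{y}\\
&\le\nu_A(c)^2+\ip{m-x-q}{y}-\tfrac34\tau^2+4\delta\sigma^2\\
&\le\sigma^2+\lambda\tau-\tfrac34\tau^2+4\delta\sigma^2,\qquad\text{where }\lambda=|m-z-q|.
\end{align*}
Finally, $\lambda^2=|p-z|^2-4\ip{q}{m-z}\le R_s^2+8\delta\sigma^2$. By~\eqref{eq:key},
\[|p-c'|^2\le\sigma^2+\tfrac14(R_s^2+\tau^2+8\delta\sigma^2)+4\delta\sigma^2\le\beta_0^2\sigma^2 .\qedhere\]
\end{proof}

\begin{lemma}\label{lem:backward}
Given $C$ and $r\le\rho\le7r/2$, we can compute $C'$ in polynomial time such that
\[\cost_{\beta_1\rho}(P,C')\le(1+9\delta)\,\ncost_\rho(C)+8\delta E,\]
where $\beta_1=(1+\delta)(\beta_0+4\delta)=\sqrt5/2+O(\delta)$.
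\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:move} to every center, with $\sigma=(1+\delta)\rho$. Fix a cell $A$, let $c$ be a center on its list that attains $\nu=\nu_A(C)$, and serve all of $A$ by $c'$. We bound what its points pay at radius $\beta_1\rho=(\beta_0+4\delta)\sigma$.

If $A$ is a crumb, then $|p-c'|\le\nu_A(c')+R$. By (a), each point pays at most $(1+\delta)(\nu-\rho)_++(R-4\delta r)_+$.

If $A$ is a shell with $\nu\le\sigma$, then by (b) it pays nothing.

Suppose that $A$ is a shell with $\nu>\sigma$. By~\eqref{eq:typical} applied to $c'$, and by (a), all but a $\delta^2$ fraction of its points pay at most $(1+\delta)^2(\nu-\rho)$. Each remaining point pays at most $|p-c|+\sigma/2\le3\nu$. Since $\nu-\rho\ge\delta\nu/2$, the remaining points pay at most $6\delta|A|(\nu-\rho)$ in total.

Summing over the cells and using~\eqref{eq:crumbs} proves the lemma.
\end{proof}

\subsection{Reducing the Dimension and the Encoding Length}

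We use two standard facts. First, for $N$ rational points one can compute in deterministic polynomial time a map $f$ into dimension $O(\delta^{-2}\log N)$ with $|q-q'|\le|f(q)-f(q')|\le(1+\delta)|q-q'|$ for all pairs~\cite{EIO}. Second, a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same Lipschitz constant~\cite{Kir}.

\begin{proposition}\label{prop:summary}
For fixed $0<\varepsilon<1/2$, we can compute from $(P,k,r)$, in deterministic polynomial time, a weighted instance $Q$ with $N=(2k\ell\log n)^{O(1)}$ points in dimension $d'=O(\log N)$. It uses the same lists as $P$, its weights are positive multiples of $1/H$ for an integer $H=O(k)$, and its total weight is $n$. Moreover:
\begin{enumerate}
\item[(i)] $\opt_{(1+\varepsilon)r}(Q)\le(1+\varepsilon)\,\opt_r(P)$;
\item[(ii)] given $r\le\rho\le3r$ and a solution $C$ for $Q$, we can compute $C'$ in polynomial time with
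\[\cost_{(\sqrt5/2+\varepsilon)\rho}(P,C')\le(1+\varepsilon)\,\cost_\rho(Q,C)+\varepsilon E,\]
where $E\le\opt_r(P)$ is the number from Lemma~\ref{lem:groups}.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $H=k/\delta^3$. We first define $Q_0\subset\R^d\times\R^H$. A shell $(A,m,R)$ contributes the points $(m,Re_j)$ for $1\le j\le H$, each of weight $|A|/H$. A crumb contributes $(m,0)$ with weight $|A|$. These points inherit the list of $A$. Let $Q=f(Q_0)$.

For centers in $\R^d\times\{0\}$, the cost of $Q_0$ equals the nominal cost. Extend $f$ to these centers. Distances grow by a factor of at most $1+\delta$, so Lemma~\ref{lem:forward} gives (i).

For (ii), extend the $1$-Lipschitz map $f^{-1}$. For each center $c$ of $C$, this shows that some point $\tilde c$ satisfies $|q-\tilde c|\le|f(q)-c|$ for all $q\in Q_0$. The ellipsoid method finds such a point up to a factor $1+\delta$ in these constraints. (If $c=f(q)$, take $\tilde c=q$.) The resulting solution $\tilde C$ has
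\[\cost_{(1+\delta)\rho}(Q_0,\tilde C)\le(1+\delta)\,\cost_\rho(Q,C).\]

Write $\tilde c_i=(\hat c_i,g_i)\in\R^d\times\R^H$. For each $i$, at most $\delta^{-2}$ indices $j$ have $\ip{g_i}{e_j}>\delta|g_i|$. So all but a $\delta$ fraction of the indices $j$ satisfy, for all $i$ and $R\ge0$,
\[|Re_j-g_i|^2\ge R^2-2\delta R|g_i|+|g_i|^2\ge(1-\delta)^2R^2 .\]
For these $j$, the point $(m,Re_j)$ of a shell $A$ is at distance at least $(1-\delta)\nu_A(\hat C)$ from $\tilde C$. The point of a crumb $A$ is at distance at least $\nu_A(\hat C)$. With $\rho'=(1+\delta)\rho/(1-\delta)\le7r/2$, we conclude that
\[\ncost_{\rho'}(\hat C)\le(1-\delta)^{-2}\,\cost_{(1+\delta)\rho}(Q_0,\tilde C).\]
Apply Lemma~\ref{lem:backward} to $\hat C$ and $\rho'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Each step below loses at most a factor $1+O(\delta)$ in the cost and in the radius.

\emph{Step 1. Normalization.} If $r=U=0$, raise $r$ to a positive number below a quarter of the smallest positive distance in $P$. A ball of radius $2r$ still contains only one location, so the problem is unchanged. If $U<\delta r$, replace $(r,U)$ by $((1+\delta)r,0)$. This is valid because in a solution of cost at most $U$ every point pays less than $\delta r$. If $r<\delta U/n$, raise $r$ to $\delta U/n$. Returning to the old radius later costs at most $2\delta U$.

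After scaling, $r=1$, and either $U=0$ or $\delta\le U\le n/\delta$. Round $U$ up to a multiple of $\delta^2$. If $E>U$, output a fixed no-instance.

\emph{Step 2. Short coordinates.} Apply Proposition~\ref{prop:summary} with accuracy $\delta$, and round the coordinates of $Q$ to multiples of $\delta/d'$. This moves each point by at most $\delta$. Put $r'=1+2\delta$ and $U'=(1+\delta)U$. The two implications in the definition of a kernel follow from (i), (ii), and $E\le U$.

Let $W=\lceil2+2HU\rceil$. In a solution of cost at most $2U$ at radius at most $2$, every point is within distance $W$ of its center. In each coordinate, shorten to $3W$ every gap longer than $3W$ between consecutive values. Call two points equivalent if no such gap separates them in any coordinate. Each class is translated rigidly. Points of different classes are more than $2W$ apart both before and after, so they never share a center in such a solution. These solutions therefore transfer in both directions, by translating each center with its class.

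After a translation all coordinates lie in $[0,3WN]$, and the instance has $(2k\ell\log n)^{O(1)}$ bits. If $\log n\le(k\ell)^2$, output it.

\emph{Step 3. Large $n$.} Otherwise $k<\sqrt{\log n}$ and $N=(\log n)^{O(1)}$, and we can afford to solve $Q$ approximately. Pad $d'$ to a perfect square. For each $q\in Q$ and each power of two $1\le\Lambda\le2W$, take as candidates the points in $B(q,2\Lambda)$ of the grid with side $\delta\Lambda/\sqrt{d'}$. By a volume argument there are $N\cdot O(\log W)\cdot O(1/\delta)^{d'}=(\log n)^{O(1)}$ candidates.

A center at distance $a\le W$ from $Q$ has a candidate within distance $\delta\max\{1,a\}$. Moving it there changes each distance $x$ to at most $(1+\delta)x+\delta$. So if $\opt_{r'}(Q)\le U'$, some $k$ candidates have cost at most $(1+\delta)U'$ at radius $(1+2\delta)r'$. We try all tuples, of which there are $(\log n)^{O(k)}=n^{o(1)}$. If one succeeds, we output a fixed yes-instance and convert that tuple by (ii). Otherwise we output a fixed no-instance.
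\end{proof}

\section{Lower Bounds}

We use the following result of Fortnow and Santhanam~\cite{FS}, in the form given by Dell and van Melkebeek~\cite{DvM}.

\begin{proposition}\label{prop:or}
Let $X$ be an NP-hard language and let $t=t(s)$ be polynomially bounded. Suppose that a polynomial-time algorithm maps any $t$ instances of size $s$ to a string of length $O(t\log t)$, and that this string determines whether at least one of the instances is in $X$. Then $\coll$.
\end{proposition}

Each construction below produces an instance with $\opt_r=0$ if some input is a yes-instance, and with $\opt_{\beta r}>0$ otherwise. For $U=0$, the output of an $(\alpha,\beta)$-kernel distinguishes these cases, whatever $\alpha$ is. Each point has a bounded number of irrational coordinates and the gaps have constant slack, so the coordinates and $r$ can be rounded to constant precision.

\subsection{The Exact Threshold with Lists}

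\begin{proof}[Proof of Theorem~\ref{thm:list}]
Let $r=\sqrt5$, and fix an integer $M$ with $\beta r<5/2-\pi/M$. Suppose that the kernel has size $(k+\ell+\log n)^c$ for an integer $c$. Put $D=4c$, $b=\lceil\log_2s\rceil$, and $t=2^{bD}$.

We are given $t$ 3-CNF formulas $\varphi_w$ on the same $s$ variables. The index $w=(w_1,\dots,w_D)$ consists of $D$ blocks of $b$ bits, and $w_{\le i}$ denotes its first $i$ blocks. We introduce $bD$ further Boolean variables, whose values spell out an index.

\emph{Switches.} Every variable has a center. Fix two locations $\top$ and $\bot$ at distance more than $10$ from each other and from all the tokens defined below. A \emph{switch} for the literal $y$ is a new center, together with a point at $\top$ whose list consists of this center and the center of $y$. A switch for $\neg y$ is defined in the same way with $\bot$.

Given a solution that serves all points within radius $5/2$, call $y$ true if its center is within $5/2$ of $\top$. A switch for a false literal must then serve its own point, so it serves no token. Conversely, given an assignment, put each variable center at $\top$ or $\bot$ according to its value, and put each switch for a false literal at its own point. The switches for true literals can then be placed freely.

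\emph{Directions.} Take orthonormal vectors $e_z$, one for each prefix $z=w_{\le i}$ with $0\le i\le D$. Put $u_0(w)=e_\emptyset$. A level $j=(i-1)M+j'$ with $1\le j'\le M$ belongs to \emph{phase} $i$, and has direction
\[u_j(w)=\cos\tfrac{\pi j'}{2M}\;e_{w_{\le i-1}}+\sin\tfrac{\pi j'}{2M}\;e_{w_{\le i}} .\]
Thus $|u_j(w)-u_{j-1}(w)|\le\pi/(2M)$.

\emph{Trees.} For each of the $O(s^3)$ possible clauses $K$, take a complete binary tree with leaves at level $0$ and root at level $DM$. Each node $v$ has a location $x_v$ in a separate space with orthonormal basis $f_1,\dots,f_{DM}$. The root is at $0$, and the children of a node $v$ at level $j$ are at $x_v\pm2f_j$. Each inner node has a center, and its own switch for each literal of the index variables. The root also has a switch for each literal of $K$.

A node $v$ at level $j$ contributes the \emph{tokens}
\[p_v(w)=\bigl(x_v,\;2(-1)^ju_j(w)\bigr),\]
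one for each $w$. For a leaf, the list of a token contains only the center of the parent. For an inner node in phase $i$, the list of $p_v(w)$ contains:
\begin{itemize}
\item the centers of $v$ and of its parent;
\item the $b$ switches of $v$ whose literals say that some given bit of block $i$ differs from that bit of $w_i$.
\end{itemize}
At the root we keep only the tokens with $K\in\varphi_w$, and the switches for the literals of $K$ take the place of the parent.

The list of a token depends only on its node and on one block of $w$. Hence $k+\ell=O(s^4)$, with a constant depending on $D$ and $M$, and $n$ is polynomial in $s$.

\emph{Completeness.} Suppose that $\varphi_{w^*}$ is satisfiable. Use a satisfying assignment, and set the index variables to $w^*$. Put every free switch of a node $v$ at $(x_v,0)$, which is at distance $2$ from all tokens of $v$. Put the center of a node $v$ at level $j$ at
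\[\bigl(x_v,\;(-1)^{j-1}u_{j-1}(w^*)\bigr).\]
It is at distance $\sqrt{4+1}$ from the $w^*$-tokens of both children. This serves all leaf tokens. Consider a token $p_v(w)$ at level $j$ in phase $i$.
\begin{itemize}
\item If $w_i\ne w_i^*$, a free switch serves it.
\item If $w_{\le i-1}\ne w^*_{\le i-1}$, then $u_j(w)\perp u_{j-1}(w^*)$. The center of $v$ is at distance $\sqrt5$ from the token.
\item Otherwise the token is at the position of $p_v(w^*)$, and the parent serves it. At the root this case means $w=w^*$, and a switch for a true literal of $K$ serves the token.
\end{itemize}
Thus $\opt_r=0$.

\emph{Soundness.} Suppose that a solution serves all points within radius $\beta r$. It defines an index $w^*$ and an assignment. We show by induction on the level that, for every non-root node $v$, the token $p_v(w^*)$ is served by the parent of $v$. For leaves there is no other choice.

Let $v$ be an inner node. Its center serves the $w^*$-tokens of both children. These two tokens and $p_v(w^*)$ form a triangle congruent to
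\[(-2,2),\qquad(2,2),\qquad(0,-2),\]
up to a displacement of the third vertex by at most $\pi/M$. The circumcenter $(0,1/2)$ lies inside this triangle, so its smallest enclosing ball has radius $5/2$. Since $\beta r<5/2-\pi/M$, the center of $v$ cannot serve $p_v(w^*)$. The index switches on the list of this token all have false literals. So the parent serves it.

At the root of a tree with $K\in\varphi_{w^*}$, the same argument shows that a switch for a literal of $K$ serves the token. This literal is true. Hence the assignment satisfies $\varphi_{w^*}$.

The kernel outputs $O(s^{4c})=O(t)$ bits, and Proposition~\ref{prop:or} applies.
\end{proof}

\subsection{A Lower Bound without Lists}

Without lists, the geometry alone must prevent a token from being served by the wrong center. We achieve this by placing the nodes on an integer lattice.

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
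Let $r^2=4/3$. Then $(\beta r)^2=3/2-\zeta$ for some $\zeta>0$. Fix $m\ge3$ with $\cos\frac{\pi}{2m}>1-2\zeta$. We are given $t=2^D$ digraphs $G_w$, $w\in\Z_t$, on the vertex set $\{1,\dots,s\}$. The question is whether one of them has a Hamiltonian path from $1$ to $s$.

\emph{A path problem.} Let $\Omega=\Z_t\times\Z_M$ be a set of \emph{states}, where $M>2s$ is fixed below. We build a multigraph $\Gamma$ in which each edge $e$ is oriented and carries a permutation $\phi_e$ of $\Omega$. Traversing $e$ forwards applies $\phi_e$, and traversing it backwards applies $\phi_e^{-1}$.

The vertices are $a_0,\dots,a_D$ and $1,\dots,s$, where $a_D$ is identified with $1$. For $1\le i\le D$ there are two edges from $a_{i-1}$ to $a_i$. One carries the identity, and the other adds $2^{i-1}$ to the first coordinate. For each ordered pair of distinct $i,j\in\{1,\dots,s\}$ there is an edge from $i$ to $j$. It maps $(w,z)$ to $(w,z+1)$ if $ij$ is an arc of $G_w$, and fixes $(w,z)$ otherwise.

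Call a simple path from $a_0$ to $s$ \emph{accepting} if it takes $\omega_0=(0,0)$ into $F=\Z_t\times\{s-1\}$. Such a path first selects an arbitrary $w$. It then uses at most $s-1$ further edges, each of which changes the second coordinate by at most one. Since $M>2s$, an accepting path exists if and only if some $G_w$ has the required Hamiltonian path.

\emph{Lattice embedding.} Replace every edge of $\Gamma$ by a path of length $2m$. Let $V$ be the resulting vertex set, and put $k=|V|=O(s^2+D)$. Choose $M=O(k)$ such that $M>2s$ and $|\Omega\setminus F|>36k/\zeta^2$.

Take a unit coordinate vector $f_a$ for each vertex of $\Gamma$ and $g_e$ for each edge. The path $v_0,\dots,v_{2m}$ that replaces an edge $e$ from $a$ to $a'$ receives the positions
\[x_{v_j}=f_a+jg_e,\qquad x_{v_{2m-j}}=f_{a'}+jg_e\quad(0\le j<m),\qquad x_{v_m}=(m-1)g_e .\]
Add a source $o\notin V$ at $x_o=2f_{a_0}$, adjacent only to $a_0$. Adjacent vertices are at distance $1$, and nonadjacent vertices are at distance at least $\sqrt2$. If $v'$ and $v''$ are distinct neighbors of $v$, then $\ip{x_{v'}-x_v}{x_{v''}-x_v}\le0$.

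\emph{Tokens.} In a separate space, take orthonormal vectors $e_\omega,e'_\omega$ for $\omega\in\Omega$. For a vertex $a$ of $\Gamma$ put $u_a(\omega)=e_\omega$. For the inner vertices on the path of $e$, put $\theta_j=\pi j/(2m)$ and
\[u_{v_j}(\omega)=(-1)^j\cdot\begin{cases}\cos\theta_j\,e_\omega+\sin\theta_j\,e'_\omega,&j\le m,\\ |\cos\theta_j|\,e_{\phi_e(\omega)}+\sin\theta_j\,e'_\omega,&j>m.\end{cases}\]
The vectors of each vertex are orthonormal. For adjacent $v,v'\in V$ there is a bijection $\omega\mapsto\omega'$ with $\ip{u_v(\omega)}{u_{v'}(\omega')}=-\cos\frac\pi{2m}$, and all other pairs are orthogonal. We say that $\omega'$ \emph{follows} $\omega$. Along the path of $e$, these bijections compose to $\phi_e$.

The instance consists of the tokens
\[p_v(\omega)=(\sqrt2\,x_v,\;u_v(\omega))\qquad(v\in V,\ \omega\in\Omega),\]
except that the tokens of the vertex $s$ with $\omega\in F$ are omitted. It also contains the source token $p_o(\omega_0)=(\sqrt2\,x_o,-e_{\omega_0})$, which is followed by the state $\omega_0$ at $a_0$. Write $m_v=(\sqrt2\,x_v,0)$. A token of $v$ is at distance $1$ from $m_v$, and a token of a neighbor of $v$ is at distance $\sqrt3$.

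\emph{Completeness.} Take an accepting path, subdivided and preceded by $o$, together with its sequence of states. For $v\in V$ off the path, put a center at $m_v$. For $v\in V$ on the path, let $p$ be the token of its predecessor in the predecessor's state, and put a center at $m_v+(p-m_v)/3$.

This center is at squared distance $\frac49\cdot3=\frac43$ from $p$. It is at squared distance $\frac13+1$ from every token of $v$ except the one that follows $p$. That token is covered by the next center, or is omitted if the path ends at $v$. Thus $\opt_r=0$.

\emph{Soundness.} Suppose that $k$ balls of squared radius $3/2-\zeta$ cover the instance. We establish three facts.

(1) \emph{Each $v\in V$ has a center $c_v$ with $|c_v-m_v|^2<1/2$, and these are all the centers.} Some ball, with center $m_v+y$, covers $h>36/\zeta^2$ tokens of $v$. Then $|y|<3$, and the mean of the corresponding vectors $u_v(\omega)$ has norm $1/\sqrt h$. Averaging the squared distances gives
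\[\tfrac32-\zeta\ge|y|^2-6/\sqrt h+1,\]
so $|y|^2<1/2$. The points $m_v$ are at least $\sqrt2$ apart, so these $k$ centers are distinct.

(2) \emph{The ball of $c_v$ covers only tokens of $v$ and of its neighbors.} Any other token is at distance at least $\sqrt5$ from $m_v$, and $\sqrt5-1/\sqrt2>\sqrt{3/2}$.

(3) \emph{The ball of $c_v$ does not cover tokens of two distinct neighbors.} Let $m_v+q$ and $m_v+q'$ be two such tokens, and let $c_v=m_v+y$. We have $|q|^2=|q'|^2=3$ and $\ip q{q'}\le1$, so $|q+q'|\le\sqrt8$. Their mean squared distance from $c_v$ is at least
\[|y|^2-\sqrt8\,|y|+3=(\sqrt2-|y|)^2+1>\tfrac32 .\]

We now construct a walk that starts at $o$. By (2), the source token is covered by $c_{a_0}$. In general, suppose that the current token $p_v(\omega)$ is covered by $c_{v'}$ for a neighbor $v'$. Move to $v'$ and to the state $\omega'$ that follows $\omega$. If $p_{v'}(\omega')$ is omitted, stop. Otherwise its squared distance from $p_v(\omega)$ is at least
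\[4+2\cos\tfrac\pi{2m}>4\bigl(\tfrac32-\zeta\bigr).\]
So $c_{v'}$ does not cover it. By (2), the center of a neighbor of $v'$ does, and the walk continues.

The walk never repeats a vertex. Indeed, the first repeated vertex would have been entered from two distinct neighbors, contradicting (3). So the walk stops at an omitted token, and it yields an accepting path.

Finally, let the kernel have size $(k+\log n)^c$, and take $D=\lceil2c\log_2s\rceil$. Then $n$ is polynomial in $s$, the output has $O(s^{2c})=O(t)$ bits, and Proposition~\ref{prop:or} applies.
\end{proof}

The same construction limits dimension reduction. Suppose that a polynomial-time map, which may be nonlinear and depend on the data, sends \kcen{} instances to dimension $O(\log k)$ and preserves the optimal radius within a factor below $3/(2\sqrt2)$. A grid~\cite{AP} then reduces the image to $k^{O(1)}$ points at an arbitrarily small further loss, and Step 2 in the proof of Theorem~\ref{thm:kernel} shortens their coordinates. The result still distinguishes the two cases above, so $\coll$.

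\section{Conclusion and Future Directions}

A high-dimensional instance of \hyb{} with a cost budget can be replaced by a weighted one of polynomial size and logarithmic dimension in $k$, at a loss of $1+\varepsilon$ in the cost and $\sqrt5/2+\varepsilon$ in the radius. Unless $\coll$, a constant loss in the radius is necessary, and with lists $\sqrt5/2$ is exactly the threshold.

The main open problem is the threshold without lists, which lies between $3/(2\sqrt2)$ and $\sqrt5/2$. The trees of Theorem~\ref{thm:list} do not settle it, because without lists the center of a child could serve the token of its parent. It would also be interesting to make the exponent of our kernel polynomial in $1/\varepsilon$, and to extend the kernel to the objective with squared distances considered in~\cite{FGISZ}.

\end{document}
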